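# Balanced Laplacian Normalization: Oracle Inequalities for Learning on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transductive classification with the bottom eigenvectors of a diagonally normalized graph Laplacian. The approximation error of a normalization in dimension $k$ is bounded by its normalized cut per node divided by its $(k+1)$-th eigenvalue. Let $\delta$ be the best value of this ratio, capped at one, over all normalizations, including those chosen with knowledge of every label. We show that a convex program that uses no labels yields a normalization competitive with $\delta$ on every weighted graph. With $r$ of its eigenvectors and $n$ random labels, hinge loss minimization has expected error $O(\delta\log(e/\delta)+k/r+r/n)$ for every $k$. When at most half the nodes are labeled, repeated normalization gives a polynomial-time learner with error $O(\delta\log(e/\delta)+(k/n)\log^2(2n/k))$ for every $k\le n$. This is worst-case optimal up to the logarithms. The constants do not depend on the graph or on the number or sizes of the classes.

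## 1 Introduction

A common way to learn on a graph is to normalize its Laplacian, keep a few eigenvectors, and fit a classifier in their span [3, 17]. The normalization determines which eigenvectors survive. Ando and Zhang [1] (see also [13]) asked how it should be chosen. For graphs with nearly zero cut, they found that a node should be scaled by the size of the well-connected, single-label component containing it. This size is unknown, so they estimated it from the diagonal of the kernel matrix, a method called K-scaling. They left the effect of normalization unclear when the cut is not near zero, as on real data.

Other work analyzes particular normalizations under manifold models [5, 11] or block models [18]. There are also guarantees for spectral clustering with a fixed normalization and a gap condition on the whole graph [4, 14, 19]. Standard spectral methods are known to fail when different parts of a graph cluster at different scales [15]. We know of no earlier normalization for dimension reduction that has been proved competitive with all others on arbitrary graphs.

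The goal of this paper is to construct one. We choose the scaling so that the *reduced* kernel has a constant diagonal. This is a self-consistent form of K-scaling, since the reduced kernel itself depends on the scaling. We prove that the resulting factors are, at most nodes, nearly as large as those of any good competing normalization. From this we derive two oracle inequalities, neither of which assumes a small cut. The benchmark in both is the competitor's cut-to-eigenvalue bound, not its realized test error. We end with a lower bound and with graphs on which the standard normalizations fail in every dimension.

Several tools are borrowed. Equalizing a diagonal by a log-determinant program follows Barthe [2] and Forster [8]. In their setting the subspace being rescaled is fixed, while our eigenfunctions change with the scaling. Eigenfunctions with a constant sum of squares also arise for extremal metrics on surfaces [16]. Our comparison argument uses De Giorgi's truncation method [6]. Renormalizing on the points not yet classified follows the use of Forster transforms in [7].

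## 2 Transductive Learning Model

Let $V=\{1,\dots,m\}$, with fixed labels $y_j$ from $K$ classes. The learner sees the graph and the labels on a uniformly random set $Z_n$ of $n<m$ nodes. We write $\mathrm{err}$ for the fraction of the other nodes that it misclassifies. Throughout, $C$ denotes an absolute constant and $x_+=\max(x,0)$.

We describe our learners for labels $\pm1$ and extend them by output codes [10]. Give the classes distinct rows of a Hadamard matrix of order $Q<2K$, learn each column, and predict the nearest row. Rows differ in $Q/2$ positions, so a mistake requires at least $Q/4$ binary mistakes. The multi-class error is therefore at most four times the average binary error. Each column merges classes, and our complexity measure will not increase under merging. Thus it suffices to prove upper bounds for two classes.

We need a generalization bound that does not involve the norm of the classifier. The following is a variant of the leave-one-out bound by the number of support vectors [20].

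**Theorem 1** *Let $\mathcal C$ be a nonempty polyhedron in a $d$-dimensional Euclidean space, and let $\ell_1,\dots,\ell_m$ be affine functions. Let $\hat f(Z)$ be the minimizer of $\sum_{j\in Z}\ell_j(f)_+$ over $\mathcal C$ that has least norm. For $0\le n<m$,*
$$
\mathbf E\,\frac{\#\{j\notin Z_n:\ell_j(\hat f(Z_n))>0\}}{m-n}\le\frac d{n+1}+\inf_{f\in\mathcal C}\frac1m\sum_{j=1}^m(1+\ell_j(f))_+ .
$$

*Proof.* Fix a set $J$ of $n+1$ nodes and $\lambda>0$. Let $\hat f$ minimize $\lambda\|f\|^2+\sum_{j\in J}\ell_j(f)_+$ over $\mathcal C$. The optimality conditions give multipliers $\gamma_j\in[0,1]$ such that $\hat f$ minimizes $\lambda\|f\|^2+\sum_j\gamma_j\ell_j(f)$ over $\mathcal C$. Here $\gamma_j=0$ if $\ell_j(\hat f)<0$, and $\gamma_j=1$ if $\ell_j(\hat f)>0$.

If more than $d$ multipliers are fractional, the corresponding gradients are linearly dependent. We can then move these multipliers, keeping $\sum_j\gamma_j\nabla\ell_j$ fixed, until one reaches $0$ or $1$. So we may assume that at most $d$ are fractional. For every $f\in\mathcal C$,
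$$
0\le\lambda\|\hat f\|^2+\sum_j\gamma_j\ell_j(\hat f)\le\lambda\|f\|^2+\sum_j\gamma_j\ell_j(f).
$$
Adding $\sum_j\gamma_j$ gives $\sum_j\gamma_j\le\lambda\|f\|^2+\sum_{j\in J}(1+\ell_j(f))_+$.

If $\gamma_j=0$, deleting $j$ leaves the solution unchanged, and $\ell_j(\hat f)\le0$. At most $d+\sum_j\gamma_j$ multipliers are nonzero. As $\lambda\to0$, the regularized solutions converge to the least-norm solutions. Since the condition $\ell_j>0$ is open,
$$
\#\{j\in J:\ell_j(\hat f(J\setminus\{j\}))>0\}\le d+\sum_{j\in J}(1+\ell_j(f))_+ .
$$
Average over $J$ and divide by $n+1$. ∎

## 3 Laplacian Normalization

Let $\mathcal L$ be the Laplacian of an undirected graph with nonnegative weights. Fix $\alpha>0$ and put $M=\alpha I+\mathcal L$. A *scaling* is a positive diagonal matrix $S$. As in [1], we use the eigenvectors of
$$
M_S=S^{-1/2}MS^{-1/2}=\alpha S^{-1}+\mathcal L_S,
$$
with eigenvalues $\lambda_1(M_S)\le\lambda_2(M_S)\le\cdots$. Let $1_c$ be the indicator of class $c$.

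**Definition 1** *For $1\le k<m$, the cut-to-eigenvalue ratio of $S$ is*
$$
\Delta_k(S,y)=\frac{\sum_c1_c^TM_S1_c}{m\,\lambda_{k+1}(M_S)} .
$$

The numerator is $\alpha\sum_jS_j^{-1}+\mathrm{cut}(\mathcal L_S,y)$, with the learning-theoretic cut of [1]. Expanding in eigenvectors shows that $\Delta_k$ bounds the mean squared error of projecting the class indicators onto the bottom $k$ eigenvectors. We wish to compete with $\inf_S\Delta_k(S,y)$.

For scalar or vector-valued functions on $V$, write $\mathcal E(f,g)=\sum_{i,j}M_{ij}\langle f_i,g_j\rangle$ and $\mathcal E(f)=\mathcal E(f,f)$. Theorems 2 and 3 use only that $M$ is a *Stieltjes matrix*, meaning symmetric positive definite with nonpositive off-diagonal entries. The sign condition gives
$$
\mathcal E(|f|)\le\mathcal E(f),\qquad \mathcal E(g+g')\le\mathcal E(g)+\mathcal E(g'), \tag{1}
$$
where $|f|$ is the pointwise norm and $g,g'\ge0$ have disjoint supports.

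We shall compete with a larger family, whose members may ignore some nodes.

**Definition 2** *A $k$-certificate consists of a function $t:V\to[0,\infty)$, a set $W$ on which $t>0$, and a subspace $\mathcal H\subseteq\mathbb R^V$ of dimension at most $k$, such that*
$$
\min_{\varphi\in\mathcal H}\sum_{j\in W}\frac{(f_j-\varphi_j)^2}{t_j^2}\le\mathcal E(f)\qquad\text{for all }f\in\mathbb R^V. \tag{2}
$$
*Its cost is $D=|V\setminus W|+\sum_c\mathcal E(t1_c)$. Let $\delta_k(y)$ be the infimum of $D/m$ over all $k$-certificates.*

By (1), the cost is at least $|V\setminus W|+\mathcal E(t)$ and does not increase when classes are merged. The certificate with $t=0$ and $W=\emptyset$ has cost $m$.

Every scaling $S$ gives a certificate of cost $m\Delta_k(S,y)$. Take $W=V$ and $t_j=(\lambda_{k+1}(M_S)S_j)^{-1/2}$, and let $\mathcal H$ be $S^{-1/2}$ times the span of the bottom $k$ eigenvectors. Therefore
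$$
\delta_k(y)\le\min\Big\{1,\ \inf_S\Delta_k(S,y)\Big\}. \tag{3}
$$

We now define our normalization. Let $\Pi_{<1}$ and $\Pi_{\le1}$ be the spectral projections of $M_S$ for eigenvalues below $1$ and at most $1$.

**Definition 3** *Let $1\le r<m$ be an integer. A scaling $S$ is $r$-balanced if some symmetric matrix $P$ satisfies*
$$
\Pi_{<1}\preceq P\preceq\Pi_{\le1},\qquad \frac r{2m}\le P_{jj}\le\frac rm\quad\text{for all }j .
$$
*It is nearly $r$-balanced if it is entrywise within a factor $2$ of an $r$-balanced scaling.*

The matrix $P$ is the reduced kernel, with fractional weights allowed at the cutoff eigenvalue. Since $\operatorname{rank}\Pi_{<1}\le\operatorname{tr}P\le r$, a balanced scaling has $\lambda_{r+1}(M_S)\ge1$. By the min-max principle, a nearly balanced scaling has
$$
\lambda_{r+1}(M_S)\ge1/2. \tag{4}
$$

Let $\kappa$ be the condition number of $M$. By *polynomial time* we mean a number of arithmetic operations, symmetric eigendecompositions and convex quadratic programs that is polynomial in $m$, $K$ and $\log\kappa$. In particular, $\alpha$ may be taken exponentially small.

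**Theorem 2** *For every Stieltjes matrix $M$ and $1\le r<m$, there is an $r$-balanced scaling with $P_{jj}=r/m$ for all $j$. A nearly $r$-balanced scaling can be found in polynomial time.*

*Proof.* Rescaling $M$ and $S$ together, assume $\|M\|=1$. For $0<\theta<1$ and $S=\operatorname{diag}(e^{\xi_j})$, define
$$
\Phi_\theta(\xi)=\sum_i\big(-\log\lambda_i(M_S)\big)_+-\theta\sum_j\xi_j . \tag{5}
$$
The eigenvalues of $M^{-1/2}SM^{-1/2}$ are the numbers $1/\lambda_i(M_S)$. By interlacing, the first sum in (5) equals
$$
\max\{\log\det(X^TSX):\ X\in\mathbb R^{m\times d},\ X^TMX=I,\ 0\le d\le m\}.
$$
A matrix $X$ attains this maximum exactly when the orthogonal projection $P_X$ onto the range of $S^{1/2}X$ satisfies $\Pi_{<1}\preceq P_X\preceq\Pi_{\le1}$.

By the Cauchy–Binet formula, $\log\det(X^TSX)$ is the logarithm of a nonnegative combination of exponentials of linear functions of $\xi$. It is therefore convex, and its gradient is the diagonal of $P_X$. The maximum is over a compact family, so its subdifferential is the convex hull of the active gradients. Thus $\Phi_\theta$ is convex, and each subgradient has the form $(P_{jj}-\theta)_j$ with $\Pi_{<1}\preceq P\preceq\Pi_{\le1}$.

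Since $M_S^{-1}\succeq S$, we have $\Phi_\theta(\xi)\ge\min(\theta,1-\theta)\|\xi\|_1$. So a minimizer exists, and $\theta=r/m$ proves the first claim.

For the second claim take $\theta=3r/(4m)$. As $\Phi_\theta(0)\le m\log\kappa$, the minimizers have norm $O(m^2\log\kappa)$. Subgradients lie in $[-1,1]^m$, and one eigendecomposition gives the value and a subgradient. The ellipsoid method [9] therefore finds, in polynomial time, a point $\xi$ whose value is within $r/(8m)$ of the minimum.

Let $\xi'$ minimize $\Phi_\theta(\cdot)+\frac r{4m}\|\cdot-\xi\|_1$. Then $\|\xi'-\xi\|_1\le1/2$, and $\Phi_\theta$ has a subgradient at $\xi'$ with entries of absolute value at most $r/(4m)$. Hence $\xi'$ gives a balanced scaling, and $\xi$ gives a nearly balanced one. ∎

Minimizing (5) first over multiples of $S$ gives another description. For $\theta=r/m$, the program maximizes the product of the bottom $r$ eigenvalues of $M_S$ at fixed $\det S$.

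### 3.1 Comparison with all other scaling factors

With the eigenvalue cutoff fixed at $1$, larger scaling factors make the cut cheaper. A competitor can enlarge the factors in one region at the expense of another. The next theorem limits what it can gain.

**Theorem 3** *Let $S$ be nearly $r$-balanced for a Stieltjes matrix $M$. For every $k$-certificate of cost $D$ and every integer $T\ge1$,*
$$
\#\Big\{j:\ S_jt_j^2<\frac1{216\,T}\Big\}\le m2^{-T}+\frac{12km}r+20D .
$$

In particular, let $S^*$ be any scaling, multiplied by a constant so that $\lambda_{k+1}(M_{S^*})=1$. Then $S_j\ge S_j^*/(216T)$ outside a fraction $2^{-T}+12k/r+20\Delta_k(S^*,y)$ of the nodes.

*Proof.* It suffices to treat balanced $S$, with $108$ in place of $216$. We truncate the spectral embedding to the nodes where $S$ is too small, and bound the energy of the result from both sides.

*The embedding.* Write $P=\sum_ip_iu_iu_i^T$, where $0<p_i\le1$ and the $u_i$ are orthonormal eigenvectors of $M_S$ with eigenvalues $\lambda_i\le1$. Define
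$$
f_j=\sqrt{\frac m{rS_j}}\,\big(\sqrt{p_i}\,u_i(j)\big)_i,\qquad h_j=|f_j|,\qquad x_j=f_j/h_j .
$$
Balance gives $1/2\le S_jh_j^2\le1$. Also $(Mf)_j=S_j\operatorname{diag}(\lambda_i)f_j$. Consequently
$$
\sum_jx_jx_j^T\preceq2\sum_jS_jf_jf_j^T\preceq\frac{2m}rI,\qquad \langle x_j,(Mf)_j\rangle\le S_jh_j\le\frac1{h_j}. \tag{6}
$$

*Upper bound on the energy.* For $a>0$, split $f=z+g$, where
$$
z_j=(h_j-at_j)_+\,x_j,\qquad g_j=\min(h_j,at_j)\,x_j .
$$
We have $\langle z_i,g_j\rangle\le|z_i|\,at_j$, with equality when $i=j$. The off-diagonal entries of $M$ are nonpositive, so, using (1),
$$
\mathcal E(z,g)\ge\mathcal E(|z|,at)\ge-\tfrac12\mathcal E(z)-\tfrac12a^2\mathcal E(t).
$$
By (6), $\mathcal E(z,f)\le\sum_j(1-at_j/h_j)_+$. Since $\mathcal E(z)=\mathcal E(z,f)-\mathcal E(z,g)$,
$$
\mathcal E(z)\le2\sum_j(1-at_j/h_j)_++a^2\mathcal E(t). \tag{7}
$$

*Lower bound on the energy.* Apply (2) to each coordinate of $z$. This gives vectors $\varphi_j$ with $\sum_{j\in W}|z_j-\varphi_j|^2/t_j^2\le\mathcal E(z)$. The matrix with rows $\varphi_j$ has its columns in $\mathcal H$, so its rows span a space $Y$ of dimension at most $k$.

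Let $H$ be the set of nodes where the projection of $x_j$ onto $Y$ has squared norm above $1/2$. By (6), $|H|\le4km/r$. Outside $H$ we have $|z_j-\varphi_j|^2\ge|z_j|^2/2$. With $\sigma_j=h_j/t_j$ for $j\in W$, it follows that
$$
X:=\sum_{j\in W\setminus H}(\sigma_j-a)_+^2\le2\mathcal E(z). \tag{8}
$$

*A recursion.* Put $B=4km/r+|V\setminus W|$ and $\nu(a)=\#\{j\in W:\sigma_j>a\}$. Every summand in (7) is at most $1$, and on $W$ it is at most $(\sigma_j-a)_+/a$. Combining (7) and (8), and using $4s/a\le s^2/2+8/a^2$, we get
$$
X\le\frac4a\sum_{j\in W\setminus H}(\sigma_j-a)_++4B+2a^2\mathcal E(t)\le\frac X2+\frac{8\nu(a)}{a^2}+4B+2a^2\mathcal E(t).
$$
Each node of $W\setminus H$ with $\sigma_j>a+\eta$ contributes at least $\eta^2$ to $X$. Hence, for all $a,\eta>0$,
$$
\nu(a+\eta)\le B+\frac1{\eta^2}\Big(\frac{16\nu(a)}{a^2}+8B+4a^2\mathcal E(t)\Big). \tag{9}
$$
The set $H$ depends on $a$, but it no longer appears in (9).

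*Iteration.* Let $b=\sqrt{6T}$. Apply (9) $T$ times with $\eta=6/b=b/T$, starting at $a=b$. The coefficient of $\nu(a)$ is always below $1/2$, so
$$
\nu(2b)\le m2^{-T}+2B+\frac{b^2}{18}\big(8B+16b^2\mathcal E(t)\big).
$$
Apply (9) once more, with $a=2b$ and $\eta=b$. Since $b^2\ge6$,
$$
\nu(3b)\le B+\frac{4\nu(2b)}{b^4}+\frac{8B}{b^2}+16\mathcal E(t)\le m2^{-T}+3B+20\mathcal E(t).
$$
Every $j\in W$ with $\sigma_j\le3b$ satisfies $S_jt_j^2\ge1/(2\sigma_j^2)\ge1/(108T)$. Adding the nodes outside $W$ and using $|V\setminus W|+\mathcal E(t)\le D$ completes the proof. ∎

## 4 Dimension Reduction

Let $S$ be nearly $r$-balanced, and let $\mathcal F$ be the span of the bottom $r$ eigenvectors of $M_S$, with ties broken arbitrarily. By (4), for every $g\in\mathbb R^V$,
$$
\operatorname{dist}(S^{1/2}g,\mathcal F)^2\le2\mathcal E(g). \tag{10}
$$
Our first learner predicts with the sign of the least-norm solution of
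$$
\min_{f\in\mathcal F}\ \sum_{j\in Z_n}(1-y_jf_j)_+ . \tag{11}
$$
This is the dimension reduction method of [1] with the hinge loss, in the limit of vanishing regularization. Let $\psi(\delta)=\delta\log(e/\delta)$ with $\psi(0)=0$. This function is continuous and increasing on $[0,1]$.

**Theorem 4** *For every weighted graph, labeling $y$ and $1\le r,n<m$, method (11) satisfies*
$$
\mathbf E\,\mathrm{err}\le C\min_{k\ge1}\Big(\psi(\delta_k(y))+\frac kr+\frac rn\Big).
$$

*Proof.* Take a $k$-certificate of cost $D=\delta m$ with $0<\delta\le1$. Put $T=\lceil\log_2(2/\delta)\rceil$, $\rho=3\sqrt{216T}$ and $u_j=\rho\sqrt{S_j}\,t_jy_j$. Then $y_ju_j\ge0$ everywhere, and $y_ju_j\ge3$ outside the set counted in Theorem 3.

Let $f$ be the projection of $u$ onto $\mathcal F$. Since $\mathcal E(ty)\le2D$, inequality (10) gives $\|f-u\|^2\le4\rho^2D$. Using $|s|\le1+s^2/4$, we have $(2-y_jf_j)_+\le(f_j-u_j)^2/4$ outside the counted set. Inside it, the same bound holds with $3$ added. Thus
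$$
\frac1m\sum_j(2-y_jf_j)_+\le3\Big(2^{-T}+\frac{12k}r+20\delta\Big)+\rho^2\delta\le C\Big(\psi(\delta)+\frac kr\Big).
$$
Apply Theorem 1 with $\mathcal C=\mathcal F$ and $\ell_j(f)=1-y_jf_j$, and take the infimum over certificates. ∎

By (3), one feature space, computed before any label is seen, competes with every label-dependent normalization. Taking $r$ of order $\sqrt{kn}$ gives an estimation term $O(\sqrt{k/n})$. This is the order obtained in [1] for a given normalization in dimension $k$.

### 4.1 Fast rates by repeated normalization

To approach the rate $k/n$, we use only $O(k)$ eigenvectors at a time. We label the nodes on which they are decisive and rebalance on the remaining set $U$.

Let $M_U$ be the Schur complement of $M$ onto $U$, so that $f^TM_Uf$ is the least energy of an extension of $f$ to $V$. It is a Stieltjes matrix with condition number at most $\kappa$. By the variational description, restricting a $k$-certificate to $U$ gives a $k$-certificate for $M_U$ of no greater cost.

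Put the labeled nodes in random order. For a given $1\le k\le n$, set $r=384k$ and $p=\lceil\log_2(2n/k)\rceil$. From the first $\lceil n/2\rceil$ labeled nodes, form $p$ disjoint batches of size $n'=\lfloor\lceil n/2\rceil/p\rfloor$. Start with $U=V$, and run the following stage for each batch $Z$.

1. Stop if $|U|\le r$. Otherwise find a nearly $r$-balanced scaling $S$ for $M_U$, and let $\mathcal F\subseteq\mathbb R^U$ be the resulting feature space.
2. Form the polyhedron
$$
\mathcal C=\Big\{(f^+,f^-)\in\mathcal F^2:\ \sum_{j\in U}(4-f_j^+-f_j^-)_+\le|U|\Big\}.
$$
Stop if it is empty. Otherwise find the least-norm minimizer of $\sum_{j\in Z\cap U}(f_j^{-y_j}-1)_+$ over $\mathcal C$.
3. At each $j\in U$ with $\max(f_j^+,f_j^-)>1$, predict a sign attaining the maximum. Remove these nodes and $Z$ from $U$.

Label any remaining nodes arbitrarily. Run this procedure for every $k=1,\dots,n$, and return the result with the fewest mistakes on the last $\lfloor n/2\rfloor$ labeled nodes.

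**Theorem 5** *This learner runs in polynomial time. For every weighted graph, labeling $y$ and $2\le n\le m/2$,*
$$
\mathbf E\,\mathrm{err}\le C\min_{1\le k\le n}\Big(\psi(\delta_k(y))+\frac kn\log^2\frac{2n}k\Big).
$$

*Proof.* The running time follows from Theorem 2. Fix $k$ and a $k$-certificate of cost $D\le m$. A node left undecided by a stage contributes at least $2$ to the constraint defining $\mathcal C$. So each stage at least halves $U$.

In a given stage, put $\rho=5\sqrt{1080}$ and $u_j^\pm=\rho\sqrt{S_j}\,t_j\,1[y_j=\pm1]$. Let $f^\pm$ be the projections of $u^\pm$ onto $\mathcal F$. By (10) for $M_U$,
$$
\|f^+-u^+\|^2+\|f^--u^-\|^2\le2\rho^2D. \tag{12}
$$
By Theorem 3 with $T=5$, we have $u_j^++u_j^-\ge5$ outside a set of size at most $|U|/16+20D$. Using $|s|\le1+s^2/4$ as before,
$$
\sum_{j\in U}(4-f_j^+-f_j^-)_+\le\frac5{16}|U|+(100+\rho^2)D.
$$
Thus $(f^+,f^-)\in\mathcal C$ whenever $|U|\ge C_0D$, where $C_0=2(100+\rho^2)$. Call such a stage *large*.

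Condition on the earlier batches, and suppose the current stage is large. The current batch is uniform among the nodes outside the earlier batches. Apply Theorem 1 to that population, with $\ell_j=2(f_j^{-y_j}-1)$ on $U$ and $\ell_j=-1$ elsewhere. A wrong prediction at $j$ requires $\ell_j>0$.

Since $u_j^{-y_j}=0$ and $(2s-1)_+\le s^2$, inequality (12) shows that our comparison pair has $\sum_j(1+\ell_j)_+\le2\rho^2D$. The expected number of mistakes made by this stage outside its batch is therefore at most
$$
\frac{2rm}{n'+1}+2\rho^2D .
$$

There are at most $\min\{p,\,1+\log_2(m/D)\}$ large stages, and $n'+1\ge n/(2p)$. The number of nodes not removed in a large stage is at most $\max\{C_0D,\ r,\ m2^{-p}\}$. Let $e_k$ be the error rate of this run outside the first $\lceil n/2\rceil$ labeled nodes. Summing the contributions,
$$
\mathbf E\,e_k\le C\big(\psi(D/m)+kp^2/n\big).
$$

It remains to analyze the selection of $k$. Condition on the first $\lceil n/2\rceil$ labeled nodes and their order. Let $X_k$ count the mistakes of run $k$ on the other $n_2=\lfloor n/2\rfloor$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [12, Theorem 4]. So $\mathbf E\exp(-X_k)\le\exp(-n_2e_k/2)$, and Jensen's inequality gives $\mathbf E\max_k(n_2e_k/2-X_k)\le\log n$. The selected index $\hat k$ therefore satisfies
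$$
\mathbf E\,e_{\hat k}\le2\min_ke_k+\frac{2\log n}{n_2}.
$$
Finally, $\mathrm{err}\le2e_{\hat k}$, and $\log n\le Ck\log^2(2n/k)$ for $1\le k\le n$. Take expectations and then the infimum over certificates. ∎

We can now bound the error in terms of the pure components of [1].

**Theorem 6** *Let $V_1,\dots,V_q$ be disjoint sets, each with a constant label. Let $m_\ell=|V_\ell|$, let $G_\ell$ be the induced subgraph, and let $\mathrm{cut}(V_\ell)$ be the weight of the edges leaving $V_\ell$. For any integers $1\le k_\ell<m_\ell$ with sum $k$,*
$$
\delta_k(y)\le\frac1m\Big(m-\sum_\ell m_\ell+\sum_\ell\frac{\alpha m_\ell+\mathrm{cut}(V_\ell)}{\alpha+\lambda_{k_\ell+1}(\mathcal L(G_\ell))}\Big).
$$

*Proof.* Let $W=\bigcup_\ell V_\ell$. Put $t=(\alpha+\lambda_{k_\ell+1}(\mathcal L(G_\ell)))^{-1/2}$ on $V_\ell$ and $t=0$ elsewhere. Let $\mathcal H$ be spanned by the bottom $k_\ell$ eigenvectors of each $\mathcal L(G_\ell)$, extended by zero. Expanding in eigenvectors on each $V_\ell$ and summing gives (2). By (1), $\sum_c\mathcal E(t1_c)\le\sum_\ell\mathcal E(t1_{V_\ell})$, which is the last sum in the statement. ∎

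To interpret this, suppose the $V_\ell$ are connected and partition $V$. Take $k_\ell=1$ and $\alpha$ negligible. Up to logarithms, Theorem 5 gives error
$$
\frac qn+\frac1m\sum_{\ell=1}^q\frac{\mathrm{cut}(V_\ell)}{\lambda_2(\mathcal L(G_\ell))}.
$$
The fast rate in Section 3.1 of [1] uses the unknown scaling $S_j=m_\ell$ and has $n$ in place of $m$ under the cut. On bounded-degree expanders with a small constant fraction of crossing edges, it is vacuous until $n$ is proportional to $m$. The dimension reduction bound of [1] avoids this, but uses one eigenvalue for the whole graph. Here each component is charged at its own scale, and the learner is told neither the components nor their scales.

## 5 Controlled Examples

We first show that Theorem 5 can be improved only in its logarithms.

**Theorem 7** *Let $2\le k\le n$, $0<\delta\le1$ and $0<\alpha\le\delta/2$. There is a graph with $m\ge2n$ on which every learner has $\mathbf E\,\mathrm{err}\ge(\delta+k/n)/16$ for some binary labeling with $\Delta_k(I,y)\le\delta$.*

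*Proof.* Let $b=\lceil4/\delta\rceil$ and $m=2nb$. Take $k-1$ disjoint cliques of size $b$ and one clique on the remaining nodes. In each clique, let the edge weight be the reciprocal of its size, so that $\lambda_{k+1}(\mathcal L)=1$.

Fix a set $X$ of $\lfloor\delta m/4\rfloor$ nodes in the large clique. Give independent uniform signs to the small cliques and to the nodes of $X$, and label the other nodes $+1$. Every such labeling has $\Delta_k(I,y)\le\alpha+2|X|/m\le\delta$.

A random test node lies in $X$ with probability at least $\delta/8$. It lies in a small clique with probability $(k-1)/(2n)$, and that clique then contains no labeled node with probability at least $1-(b-1)n/(m-1)\ge1/2$. In both cases its label is independent of the observations. The average error is thus at least $\delta/16+(k-1)/(8n)\ge(\delta+k/n)/16$. ∎

Next we consider the three normalizations compared in [1]. These are the identity, degree scaling, and K-scaling, which takes $S_j=1/((\alpha'I+\mathcal L)^{-1})_{jj}$ and uses the matrix $\alpha'S^{-1}+\mathcal L_S$.

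By the *reduced method* we mean the following. Keep all eigenvectors up to some eigenvalue threshold. Over their span, minimize a training loss plus $\lambda\|f\|^2$ with $\lambda\ge0$, taking the least-norm solution. Decode $f_j$ by the same rule at every node. The example below is in the spirit of [15].

**Theorem 8** *For every $0<\varepsilon\le1/4$ and $n\ge1$, there are a graph and a binary labeling with the following properties.*

*(a) Under each of the three normalizations, the reduced method has $\mathrm{err}\ge1/5$ for every training set of size $n$, every threshold, every $\lambda$ and every $\alpha'>0$.*

*(b) For $\alpha\le\varepsilon^2/5$ and $r=\lceil\sqrt n\,\rceil$, method (11) has $\mathbf E\,\mathrm{err}\le C(\psi(\varepsilon)+n^{-1/2})$.*

*Proof.* Let $b=\lceil2/\varepsilon\rceil$ and $N=5n$. Take four groups $A_+,A_-,B_+,B_-$ of $Nb$ nodes each, labeled by their subscripts. Write $A=A_+\cup A_-$ and $B=B_+\cup B_-$.

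Each node of $A_\pm$ spreads weight $1-\varepsilon$ evenly over the rest of its group, and weight $\varepsilon$ evenly over $A_\mp$. The Laplacian eigenvalues on $A$ are $0$, $2\varepsilon$, and one value in $(1,1+\varepsilon]$ of multiplicity $2Nb-2$.

Each of $B_\pm$ consists of $N$ cliques of size $b$. With $\tau=\varepsilon(N-1)/(4N)$, each node spreads weight $1-\tau$ evenly over the rest of its clique, and weight $\tau$ evenly over the other cliques in its group. The vectors on $B_\pm$ that are constant on cliques give the eigenvalue $0$ once and $\varepsilon/4$ with multiplicity $N-1$. The remaining eigenvalues are equal and exceed $1$.

For (b), take $S^*=1$ on $A$ and $S^*=\varepsilon/4$ on $B$. Then $\lambda_5(M_{S^*})\ge1$, and
$$
\Delta_4(S^*,y)\le\frac\varepsilon2+\frac\alpha2\Big(1+\frac4\varepsilon\Big)\le\varepsilon .
$$
Now apply (3) and Theorem 4.

For (a), symmetry makes each of the three scalings constant on $A$ and on $B$, with values $s_A$ and $s_B$. We claim that
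$$
(\alpha'+\varepsilon/4)/s_B<(\alpha'+2\varepsilon)/s_A. \tag{13}
$$
All degrees equal $1$, so this is clear for the first two scalings. For K-scaling, $1/s_A$ and $1/s_B$ are the averages of $1/(\alpha'+\lambda_i)$ over the respective spectra. Hence
$$
\frac{\alpha'+\varepsilon/4}{s_B}\le\frac\varepsilon{4\alpha'Nb}+\frac{\alpha'+\varepsilon/4+1/b}{\alpha'+1},\qquad
\frac{\alpha'+2\varepsilon}{s_A}\ge\frac\varepsilon{\alpha'Nb}+\frac{\alpha'+2\varepsilon}{\alpha'+1+\varepsilon}.
$$
The last fraction is at least $(\alpha'+\varepsilon)/(\alpha'+1)$, and $\varepsilon/4+1/b<\varepsilon$. This proves (13).

If every retained eigenvector is constant on $A$, all of $A$ receives one label. Otherwise, by (13), the retained space on $B$ consists either of all clique-constant vectors or of all vectors. The solution then vanishes on every clique without a training node, so all those cliques receive one label. In both cases at least $(N-n)b=m/5$ test nodes are misclassified. ∎

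## 6 Conclusion

We showed that a normalization for dimension reduction can be chosen without labels and without a near-zero cut. Making the diagonal of the reduced kernel constant is a convex problem. On every graph, its solution matches the best label-dependent cut-to-eigenvalue bound, up to a logarithmic factor and an additive $O(k/r)$. Repeating the normalization attains the worst-case optimal rate up to logarithms. We do not know whether these logarithms can be removed.
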